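# FeaturePool: Finding Robust Sets of Hypotheses with a Square Root in the Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of hypotheses is *k-robust* if one of them stays accurate whichever $k$ features are corrupted. O'Sullivan, Langford, Caruana and Blum showed that $O(k^2)$ calls to a base learner find such a set when each hypothesis needs two of its features to survive. When $r$ features are needed, a classical set-pair inequality gives $\binom{k+r}{r}$ calls. Their strategy can use all of these calls even when $k+1$ hypotheses would do.

We present a deterministic algorithm, FeaturePool, whose cost falls when a small solution exists. If $k^s$ sufficient feature sets form a robust family, then for fixed $r$ it makes $\tilde O(k^{\sqrt{rs}+s+1})$ calls, however many features there are. For $k^s\ge3k$, every randomized algorithm needs $\Omega(k^{\sqrt{rs}-s})$ calls. For solutions of linear size, the exponent therefore drops from $r$ to $\sqrt r+O(1)$, and no further. For unrestricted $r$, we determine the number of calls up to a fixed polynomial.

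## 1. Motivation

Imagine a plant monitored by thousands of sensors, any $k$ of which may break. A fault can be diagnosed from many different groups of at most $r$ sensors, and we want a library of models in which some model always works. To build it, we hide sensors from a learning algorithm and see what it learns from the others. Each attempt costs a training run. How many runs do we need?

O'Sullivan et al. (2000) posed this problem and proposed a greedy strategy: repeatedly hide a smallest set of features that defeats all the models found so far. Their main theorem (their Theorem 2) bounds the number of runs by $O(k^2)$ for a class with $r=2$. As we recall below, an inequality of Frankl (1982) and Kalai (1984) extends the bound to $\binom{k+r}{r}$. This is the best bound we know from earlier work, and no bound in $k$ and $r$ alone can be better.

The classes that force this bound on every algorithm, however, have no small library at all. O'Sullivan et al. call such classes "perverse" and hope for efficiency on the others. If a small library exists, how cheaply can we find a library that works?

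For fixed $r$, suppose $M=k^s$ sensor groups suffice, where $3k\le M\le k^r$. We show that the optimal number of runs lies between

$$\Omega\!\left(k^{\sqrt{rs}}/M\right)\qquad\text{and}\qquad \tilde O\!\left(kM\cdot k^{\sqrt{rs}}\right),$$

where $\tilde O$ hides powers of $\log k$. For example, with $r=100$ and $M=3k$, the exponent of $k$ is between 9 and 12, while the greedy strategy has exponent 100.

The argument has four steps:

1. Set up the model and the worst-case bound.
2. Use a special case to see why the greedy strategy misses small solutions.
3. Give FeaturePool and bound its calls.
4. Prove lower bounds against all algorithms.

## 2. A Framework for Counting Calls

We use the model of O'Sullivan et al. There are $n$ features and a hypothesis class $H$. A hypothesis *survives* a set $S$ of features if its error stays within a fixed cutoff when $S$ is corrupted. Otherwise $S$ *destroys* it. A hypothesis that survives $S$ survives every subset of $S$. A set $H'\subseteq H$ is *$k$-robust* if every set of at most $k$ features is survived by some member of $H'$.

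Hypotheses are obtained only by calling a base learner $A$. Given any set $S$, it returns some $h\in H$ that survives $S$, and it fails if there is none. We have no control over which survivor it returns. As the greedy strategy also requires, we can check which sets destroy a hypothesis that we already hold. Our cost is the number of calls to $A$.

We say that two sets *miss* each other if they are disjoint. A *support* of $h$ is an inclusion-minimal set $R$ such that $h$ survives the corruption of all features outside $R$. Thus $h$ survives $S$ exactly when one of its supports misses $S$. The class has *rank $r$* if all its supports have at most $r$ features.

In the main theorem of O'Sullivan et al., $h$ is accurate exactly when two features of a set $S_h$ are intact. Its supports are the pairs in $S_h$, so the rank is 2.

Call a family of sets *$k$-robust* if every set of at most $k$ features misses one of its members. Two quantities measure how far $H$ is from perverse.

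- The *size* $M(H)$ is the least cardinality of a $k$-robust family of supports. If each hypothesis has a single support, this is the size of the smallest $k$-robust subset of $H$.
- The *rate* $p(H)$ is the largest $p$ for which there is a distribution on supports with $\Pr[R\text{ misses }K]\ge p$ whenever $|K|\le k$.

The uniform distribution on a smallest robust family shows that $p(H)\ge 1/M(H)$.

We use the following skew form of Bollobás's (1965) inequality.

**Set-pair inequality** (Frankl, 1982; Kalai, 1984). *Let $R_1,\dots,R_t$ have size at most $r$, and let $S_1,\dots,S_t$ have size at most $\ell$. If $R_i$ misses $S_i$ for all $i$, and $R_i$ meets $S_j$ for all $i<j$, then $t\le\binom{\ell+r}{r}$.*

The greedy strategy calls $A$ on a smallest set that destroys all its current hypotheses. It stops when that set has more than $k$ features, or when $A$ fails. The next bound is a direct consequence of the inequality, and it serves as our baseline.

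**Theorem 1** *On a class of rank $r$, the greedy strategy makes at most $\binom{k+r}{r}$ calls.*

**Proof:** Let $S_i$ be the $i$th corrupted set, and let $R_i$ be a support of the returned hypothesis that misses $S_i$. If the last call fails, take $R_i=\emptyset$ for that call. Each $S_j$ destroys all earlier hypotheses, so it meets all earlier $R_i$. Apply the set-pair inequality. ∎

## 3. A Special Case: A Small Solution Behind Decoys

In examples, every hypothesis has one support and we identify the two. Let $H$ contain all $r$-subsets of a set of $k+r$ features, which we call *decoys*. Add $2k$ disjoint $r$-sets on other features. Then $M(H)=k+1$ and $p(H)\ge1/2$.

Let $A$ return a decoy whenever it can. An algorithm that corrupts at most $k$ features per call sees only decoys. It must collect all $\binom{k+r}{r}$ of them, since each is the only decoy to survive the other $k$ features of the set. So Theorem 1 is tight even on this easy class.

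To do better, we must corrupt more features in training than we expect to lose in testing. A natural choice is to pool $m$ of the $k$-sets that we cannot yet survive. A hypothesis that survives a random pool probably survives many other $k$-sets too. The drawback is that $A$ will often fail on a large pool. The algorithm of the next section makes progress from failures as well, so that the costs of the two outcomes add instead of multiplying.

## 4. FeaturePool

We first show that some pool is useful whichever way $A$ answers. The argument is dependent random choice (see Fox & Sudakov, 2011), with the union bound taken over a representative subfamily.

**Lemma 1** *Let $\mathcal T$ be a nonempty family of $k$-subsets of a finite set, and let $f(X)$ be the fraction of $\mathcal T$ that misses $X$. Let $m\ge1$ be an integer, $\gamma>0$ and $B=\binom{mk+r}{r}$. Suppose $\mathcal C$ is a nonempty family with $f(X)^m\ge\gamma$ for all $X\in\mathcal C$. Then there is a set $S$ with $|S|\le mk$ such that*

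*(a) $S$ misses at least a $\gamma/2$ fraction of $\mathcal C$, and*

*(b) every set $X$ of size at most $r$ that misses $S$ has $f(X)^m\ge\gamma/(2B)$.*

**Proof:** Call $X$ *light* if $|X|\le r$ and $f(X)^m<\gamma/(2B)$. For as long as possible, choose a light set $X_j$ and a set $S_j$ of size at most $mk$ that misses $X_j$ and meets $X_1,\dots,X_{j-1}$. By the set-pair inequality, this stops after at most $B$ steps. At that point, any set of size at most $mk$ that misses a light set misses one of the $X_j$.

Let $S$ be the union of $m$ independent uniform members of $\mathcal T$. It misses a given $X$ with probability $f(X)^m$. A union bound over the $X_j$ shows that (b) fails with probability at most $\gamma/2$.

Let $Y\in[0,1]$ be the fraction of $\mathcal C$ that $S$ misses. Since $\mathbb E Y\ge\gamma$, we have $\mathbb E[Y\cdot\mathbf 1_{\text{(b) holds}}]\ge\gamma/2$. Some outcome therefore satisfies both (a) and (b). ∎

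FeaturePool (Table 1) maintains two families. The *threats* $\mathcal T$ are the corruptions not yet covered. The family $\mathcal F$ holds the possible supports that no failure has ruled out.

To avoid any dependence on $n$, both families live on a set $[N]$ of initially empty *slots*. A feature receives its own permanent slot when it first appears in a support that we use. For a set $R$ of features, $\sigma(R)$ is the set of slots currently held by members of $R$. For $X\subseteq[N]$, $w(X)$ is the current number of threats that miss $X$.

*Table 1. The FeaturePool algorithm.*

```
FEATUREPOOL(A, k, r, p, m)
   Input: base learner A, robustness k, rank r,
          target rate p in (0,1], pool size m ≥ 1
 1 B ← binomial(mk+r, r);  q ← p·(4B)^(−1/m);  N ← ⌈2mkr/q⌉²
 2 H' ← ∅;  T ← all k-subsets of [N];
   F ← all subsets of [N] of size at most r
 3 while T ≠ ∅ do                            (each pass is a phase)
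 4     W ← 2^(−1/m)·|T|
 5     while |T| > W do
 6         C ← { X ∈ F : w(X) ≥ pW }
 7         if C = ∅ then halt and report "p(H) < p"
 8         S ← a set given by Lemma 1 for T, C and γ = p^m/2
 9         call A, corrupting the features held in the slots of S
10         if A fails then delete from F every set that misses S
11         else add the returned hypothesis h to H'
12              R ← a support of h with no corrupted feature
13              give each unslotted feature of R an empty slot outside S
14              delete from T every threat that misses σ(R)
   Output: H'
```

**Theorem 2** *Let $H$ have rank $r$. Put $B=\binom{mk+r}{r}$ and $\Lambda=\ln(2mkrB^{1/m}/p)$. FeaturePool either outputs a $k$-robust set or correctly reports that $p(H)<p$. For an absolute constant $c$, its number of calls is at most*

$$b(p,m)=c\left(k\,p^{-1}B^{1/m}\Lambda+kmr\,p^{-m}\Lambda^2\right).$$

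**Proof:** Throughout a phase, $|\mathcal T|\le2^{1/m}W$. Hence each $X\in\mathcal C$ has $f(X)\ge2^{-1/m}p$, and Lemma 1 applies in line 8. Note that $(\gamma/(2B))^{1/m}=q$.

*Successful calls.* Provided line 13 finds enough empty slots, $\sigma(R)$ misses $S$: its old slots hold uncorrupted features, and its new slots are chosen outside $S$. By Lemma 1(b), line 14 then deletes at least a $q$ fraction of the threats. Just before the $j$th success we thus have $1\le|\mathcal T|\le N^k(1-q)^{j-1}$, so

$$j\le1+(k/q)\ln N.$$

With $y=\sqrt N\ge2mkr/q$, this gives $rj+mk\le y+y\ln y\le N$. By induction on $j$, line 13 always finds enough slots.

*Failed calls.* Within a phase, $W$ is fixed while $\mathcal F$ and $\mathcal T$ only shrink, so $\mathcal C$ only shrinks. It starts with at most $(N+1)^r$ members. By Lemma 1(a), each failure removes at least a $p^m/4$ fraction of its current members. A phase therefore has at most $1+4rp^{-m}\ln(N+1)$ failures.

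Each completed phase shrinks $\mathcal T$ by a factor of at least $2^{1/m}$, so there are at most $1+mk\log_2N$ phases. Since $\ln(N+1)=O(\Lambda)$, the bound on calls follows.

*The report is correct.* Suppose $p(H)\ge p$, and consider any execution of line 6. For every support $R$ of every hypothesis in $H$, we have $\sigma(R)\in\mathcal F$. Indeed, at each earlier failure $R$ contained a corrupted feature, and that feature still holds its slot in the corresponding set $S$.

The slots of a threat hold at most $k$ features, and the threat misses $\sigma(R)$ exactly when those features miss $R$. Averaging over the distribution that defines $p(H)$ gives a support $R$ with $w(\sigma(R))\ge p|\mathcal T|>pW$. So $\mathcal C\ne\emptyset$, and no report is made.

*The output is robust.* Suppose $\mathcal T$ becomes empty, and let $K$ be a set of at most $k$ features. Extend the final $\sigma(K)$ to a $k$-subset of $[N]$. This threat was deleted because it missed $\sigma(R)$, for a support $R$ of some $h\in H'$. All features of $R$ held slots at that time. Hence $K$ misses $R$, and $h$ survives $K$. ∎

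The rate need not be known. For $j=1,2,\dots$, run FeaturePool with a pair $(p,m)$ that has the smallest $p$ subject to $b(p,m)\le2^j$, skipping $j$ if there is no such pair. This finds a robust set within $4\min_m b(p(H),m)$ calls. Alternating its calls with those of the greedy strategy costs a further factor of 2. It preserves the guarantee of Theorem 1 up to that factor, and it detects classes with no robust set.

Balancing the two terms of Theorem 2 gives our main bound.

**Theorem 3** *Fix $r$, and suppose $2\le k^s\le k^r$. If $H$ has rank $r$ and $p(H)\ge k^{-s}$, and in particular if $M(H)\le k^s$, then FeaturePool finds a $k$-robust set in*

$$O_r\!\left(k^{\sqrt{rs}+s+1}\log^3k\right)\text{ calls.}$$

**Proof:** Take $p=k^{-s}$ and $m=\lceil\sqrt{r/s}\,\rceil$. Then $p^{-m}\le k^{\sqrt{rs}+s}$. Also $B\le(2mk)^r$, so $B^{1/m}\le2^rk^{r/m}\le2^rk^{\sqrt{rs}}$. Finally, $m$ and $\Lambda$ are both $O_r(\log k)$. ∎

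In the rank-2 setting of O'Sullivan et al., Theorem 3 replaces $O(k^2)$ by $k^{1+o(1)}$ whenever $p(H)\ge k^{-o(1)}$. One sufficient condition is that some accurate hypothesis has $|S_h|\ge1.01k$, as a uniform pair from $S_h$ shows. Taking $m=3$ in Theorem 2 gives $\tilde O(k^{5/3}/p+k/p^3)$ calls. This is subquadratic for $p\ge k^{-1/3+\varepsilon}$, with any fixed $\varepsilon>0$.

## 5. Lower Bounds

An algorithm *solves* a promise about $H$ with $Q$ calls if, for every class satisfying the promise and every base learner for that class, it makes at most $Q$ calls and outputs a $k$-robust set with probability at least $2/3$. It may be randomized and may corrupt any number of features.

Our hard classes hide a random family $\mathcal P$ behind a fixed family $\mathcal D$.

**Lemma 2** *Suppose that*

*(i) every $k$-robust subfamily of $\mathcal D$ has at least $d$ members;*

*(ii) every fixed set containing no member of $\mathcal D$ contains a member of $\mathcal P$ with probability at most $\delta$; and*

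*(iii) $\mathcal D\cup\mathcal P$ satisfies the promise with probability at least $5/6$.*

*Then solving the promise takes at least $\min\{d,1/(2\delta)\}$ calls.*

**Proof:** Let $A$ return the first surviving member of $\mathcal D$ in a fixed order, and use $\mathcal P$ only if there is none. Suppose $Q<d$. Fix the algorithm's coins and consider its first $Q$ calls against $\mathcal D$ alone. By (ii), with probability at least $1-Q\delta$, adding $\mathcal P$ changes none of the answers. In that event, by (i), the output is not robust. By (iii), the overall success probability is at least $\frac56\cdot\frac23>\frac12$. Hence $Q\delta>1/2$. ∎

We need a gadget, a version of the usual splitting of a long clause into triangles. For $a\ge2$, an *$a$-selector* has *value features* $x_1,\dots,x_a$ and auxiliary features $y_1,\dots,y_{a-1},z_2,\dots,z_a$. Block $i$ consists of those of $x_i,y_i,z_i$ that exist. The selector's supports are the pairs within a block and the pairs $\{y_i,z_{i+1}\}$. There are $4a-5$ of them, and they have two properties.

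**(S1)** A set meeting all the pairs has at least $2a-2$ features. If it has exactly that many, it leaves a value feature intact.

Indeed, there are $3a-2$ features, and at most one per block is intact. Suppose exactly one per block is intact and no $x_i$ is. Then $y_1$ is intact, so $z_2$ is not, so $y_2$ is, and so on. Block $a$ is left with no intact feature, a contradiction.

**(S2)** For each $i$, some set of $2a-2$ features meets all the pairs and leaves $x_i$ as the only intact value feature.

To see this, leave exactly $y_1,\dots,y_{i-1},x_i,z_{i+1},\dots,z_a$ intact.

**Theorem 4** *Fix $r\ge2$, and let $3k\le M=k^s\le k^r$. Solving the promise "rank $r$ and $M(H)\le M$" takes $\Omega_r(k^{\sqrt{rs}-s})$ calls.*

**Proof:** We may assume $k\ge2^r$. Put

$$t=\lceil\sqrt{rs}\,\rceil\le r,\qquad a=\lfloor(M/3)^{1/t}\rfloor\ge2,\qquad g=\lfloor k/(2a)\rfloor.$$

If $g<r$, then $k^t\le(2ra)^t\le(2r)^rM$, and the claimed bound is a constant. So assume $g\ge r$, which gives $g\ge k/(4a)$.

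Take $g$ disjoint $a$-selectors and $k-g(2a-2)$ further disjoint pairs. Call all these pairs the *frame*. There are at most $2k$ of them. Let $\mathcal D$ consist of the frame and all $r$-sets of value features. Choose $t$ of the selectors uniformly at random, and let $\mathcal P$ consist of the $a^t$ sets that take one value feature from each chosen selector. We check the conditions of Lemma 2.

For (i), choose a uniform value in every selector, independently. By (S2), some $k$-set meets the whole frame and leaves only the chosen value features intact. A given $r$-set of value features misses it with probability at most $a^{-r}$. So we may take $d=a^r$.

For (ii), a set containing no member of $\mathcal D$ has value features in fewer than $r$ selectors. These include all $t$ chosen selectors with probability at most $\delta=(r/g)^t$.

For (iii), a set of at most $k$ features that meets the whole frame has exactly $2a-2$ features in each selector. By (S1), it leaves a value feature intact in each, so it misses a member of $\mathcal P$. The frame and $\mathcal P$ thus form a robust family of size at most $2k+M/3\le M$.

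Finally, $d=\Omega_r(k^{rs/t})$, where $rs/t\ge\sqrt{rs}-1\ge\sqrt{rs}-s$. Also $1/\delta\ge k^t/((4r)^rM)=\Omega_r(k^{\sqrt{rs}-s})$. ∎

The same bound holds if every support must have exactly $r$ features. Pad each frame pair and each possible planted set with its own private features. Conditions (i) and (ii) are unaffected. So is (iii), because corrupting a private feature does no more harm than corrupting an original feature of the same support.

We next let $r$ grow freely with $k$. The tradeoff in Theorem 2 turns out to govern all parameter ranges.

**Theorem 5** *Let $k,r\ge2$ and $\binom{k+r}{r}^{-1}\le p\le1/4$. Define*

$$\Phi=\min_{m\in\{1,2,\dots\}}\ \max\left\{m\ln\frac1p,\ \frac1m\ln\binom{mk+r}{r}\right\}.$$

*The least number $Q$ of calls that solves the promise "rank $r$ and $p(H)\ge p$" satisfies, with absolute implied constants,*

$$(kr)^{-O(1)}\,e^{\Phi/5}\ \le\ Q\ \le\ (kr)^{O(1)}\,e^{2\Phi}.$$

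**Proof:** Write $\lambda=\ln(1/p)>1$. Then $\lambda\le\Phi\le\ln\binom{k+r}{r}\le k+r$. The minimizing $m$ is therefore at most $k+r$, and for it $\Lambda=O(k+r)$. Theorem 2 gives the upper bound.

For the lower bound, let $\mathcal D_n$ be the family of all $r$-subsets of $n\ge k+r$ features, and put

$$\pi(n)=\binom{n-r}{k}\Big/\binom nk=\binom{n-k}{r}\Big/\binom nr.$$

A uniform $r$-set shows that $\mathcal D_n$ has rate at least $\pi(n)$. A uniform $k$-set shows that each of its robust subfamilies has at least $1/\pi(n)$ members.

*Case 1: $\Phi\le5\lambda$.* Take the least $n\ge k+r$ with $\pi(n)\ge p$. If $n=k+r$, then $\pi(n)=p$. Otherwise

$$\frac{\pi(n)}{\pi(n-1)}\le\frac{n-r}{n-r-k}\le k+1.$$

Either way, $\mathcal D_n$ satisfies the promise and requires at least $1/((k+1)p)\ge e^{\Phi/5}/(k+1)$ calls.

*Case 2: $\Phi>5\lambda$.* Now let $m$ be the largest integer with $m\lambda<\Phi$. Then $5\le m\le k+r$ and $m\lambda\ge\Phi-\lambda$. By the definition of $\Phi$, we also have $\frac1m\ln\binom{mk+r}{r}\ge\Phi$.

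Let $n$ be the least integer above $k$ with

$$n(1-k/n)^m\ge r.$$

The left side lies between $n-mk$ and $n-k$, so $k+r\le n\le mk+r$. We apply Lemma 2 with $\mathcal D=\mathcal D_n$.

For (i), set $z=mk/r$. First,

$$\pi(n)\le(1-r/n)^k\le(1+1/z)^{-k}.\tag{1}$$

Second, let $y=-m\ln(1-\frac{k}{n-1})$. Since $n-1>k$, the minimality of $n$ gives $n-1<re^y$. Hence $y\ge mk/(n-1)>ze^{-y}$, and $1+z<1+ye^y\le e^{2y}$. It follows that

$$\pi(n)=\prod_{i=0}^{r-1}\Big(1-\frac k{n-i}\Big)\le e^{-(r-1)y/m}\le(1+z)^{-r/(4m)}.\tag{2}$$

The entropy bound $\binom{mk+r}{r}\le(1+z)^r(1+1/z)^{mk}$, together with (1) and (2), gives $\Phi\le5\ln(1/\pi(n))$. So we may take $d=e^{\Phi/5}$.

To define $\mathcal P$, put

$$\alpha=-\ln(1-k/n),\qquad t=\lfloor\lambda/(2\alpha)\rfloor,\qquad L=\lceil4p^{-1}\ln(6n^k)\rceil.$$

Draw $L$ independent sets, each formed by $t$ uniform draws of a feature with replacement. Cut any set with more than $r$ features down to an $r$-subset. The resulting sets form $\mathcal P$.

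For (iii), each drawn set misses a given $k$-set with probability $e^{-\alpha t}\ge\sqrt p\ge2p$. By the Chernoff bound, fewer than $pL$ of them miss it with probability at most $e^{-pL/4}\le1/(6n^k)$. Cutting the sets down only helps. By a union bound over $k$-sets, the rate is at least $p$ with probability at least $5/6$.

For (ii), a set containing no member of $\mathcal D_n$ has fewer than $r$ features, so it can contain only an uncut member of $\mathcal P$. We may therefore take $\delta=L(r/n)^t$. The choice of $n$ gives $\ln(n/r)\ge m\alpha$, so

$$\delta\le L\,\frac nr\,e^{-m\lambda/2}\le(kr)^{O(1)}e^{3\lambda/2-\Phi/2}\le(kr)^{O(1)}e^{-\Phi/5}.$$

Lemma 2 completes the proof. ∎

For example, if $r=k$ and $p=k^{-\Theta(1)}$, then $\Phi=\Theta(\sqrt k\log k)$. The optimal number of calls is then $k^{\Theta(\sqrt k)}$, whereas the greedy strategy can take $\binom{2k}{k}$.

We close by returning to rank 2. There a large rate gives nearly linear cost, but small size alone does not help.

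**Theorem 6** *For $k\ge4$, solving the promise "rank 2 and $M(H)\le3k$" takes at least $k^2/144$ calls.*

**Proof:** Put $a=\lfloor k/4\rfloor+1$ and $g=k-(2a-2)\ge k/2$. The frame consists of one $a$-selector and $g$ further disjoint pairs $\{u_j,v_j\}$.

Form an $a\times g$ table in which cell $(i,j)$ has two possible supports, $\{x_i,u_j\}$ and $\{x_i,v_j\}$. In each row, one uniformly chosen *double* cell receives both. Every other cell receives one of the two uniformly at random. All choices are independent. Let $H$ consist of the frame and the supports received.

By (S1), a set of at most $k$ features meeting the whole frame leaves some $x_i$ intact, along with one feature of each $\{u_j,v_j\}$. So the frame and the double cells form a robust family, of size $6a-5+g\le3k$.

Conversely, a robust output must include both supports of every double cell. Otherwise it has at most one support from each cell of some row $i$. Use (S2) to leave $x_i$ as the only intact value feature. From each $\{u_j,v_j\}$ corrupt one feature, choosing the one that the output pairs with $x_i$ if there is one. These $k$ features destroy the output.

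Let $A$ return the first surviving frame pair if there is one. Otherwise it scans, in a fixed order, the cells that have an uncorrupted possible support, and it returns the first actual support that survives. Say a cell is *opened* when it is first scanned. The history of the run is determined by the algorithm's coins and the contents of the opened cells. Given these, a newly opened cell ends the scan with probability at least $1/2$. So $Q$ calls open at most $2Q$ cells in expectation.

After the run, imagine opening the remaining cells in a fixed order. Until a row's double cell is opened, it is uniform among that row's unopened cells. Its position in the row's opening order is therefore uniform on $\{1,\dots,g\}$. With probability at least $\frac23-\frac13=\frac13$, the run succeeds and this position exceeds $g/3$. Hence the run opens at least $g/9$ cells of each row in expectation, and $2Q\ge ag/9\ge k^2/72$. ∎

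## 6. Discussion

Theorems 3 and 4 place the optimal exponent within $s+1$ of $\sqrt{rs}$. The leading term, including its constant, is thus exact as $r/s\to\infty$. Taking $m=2$ in Theorem 2 shows that FeaturePool beats $\binom{k+r}{r}$ by a power of $k$ for every fixed $s<r/2-1$. For $s$ close to $r$, we prove no improvement.

Theorem 4 also limits what can be expected of classes that are not perverse. Even if $3k$ hypotheses form a robust set, no single polynomial in $k$ bounds the number of calls for all ranks.

The size $M(H)$ has to count supports rather than hypotheses. Take only the decoys of Section 3, and add one hypothesis whose supports are all the decoys. It is $k$-robust by itself, but $A$ need never return it, so $\binom{k+r}{r}$ calls are still required.

Our bounds concern calls to $A$, not running time. Like the greedy strategy, FeaturePool uses exhaustive search between calls. Its output may also be larger than $M(H)$.

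## 7. Related Work

The model, the greedy strategy and the $O(k^2)$ bound are due to O'Sullivan et al. (2000). Once hypotheses are replaced by their supports, $A$ is the oracle of an implicit hitting set problem in the sense of Chandrasekaran et al. (2011). A robust family is then a certificate that no hitting set of size $k$ exists.

The closest query bounds are those of Bishnu et al. (2018), who study hitting sets in a hidden $r$-uniform hypergraph with an $r$-partite oracle. Their bounds have exponent at least $r$ and do not adapt to the size of the smallest certificate. Blikstad et al. (2022) find bipartite matchings with nearly linearly many queries by repeatedly shrinking the set of fractional vertex covers. Our threats play a similar role, but their method relies on the integrality of the bipartite linear program.

Several of our ingredients are standard. Lemma 1 combines dependent random choice with representative families (Bollobás, 1965; Monien, 1985). Shrinking a family of candidates is the idea of the halving algorithm (see Littlestone, 1988). Comparing greedy covering with a fractional optimum goes back to Lovász (1975). The table in Theorem 6 follows the pattern of the tribes function from communication complexity (Jayram et al., 2003). Square roots in the exponent also occur in the proper learning of DNF (Hellerstein et al., 2012), with a different oracle and goal. To our knowledge, Theorems 2–6 are new.

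## 8. Future Work

A factor of about $kM^2$ separates Theorems 3 and 4. Part of it comes from rounding the pool size to an integer, and we do not know whether that loss is necessary.

For rank 2, the rate at which quadratic cost sets in lies between roughly $1/k$ and $k^{-1/3}$. Another open case is $M(H)=k+1$, where the hidden supports are disjoint. Theorem 3 applies there, but Theorem 4 does not.

## 9. Summary

The greedy strategy for robust learning can spend $\binom{k+r}{r}$ calls on a class that has a very small solution. FeaturePool corrupts several threats at once and gains from both success and failure. When a solution of size $k^s$ exists, it makes $k^{\sqrt{rs}+O(s)}$ calls. Once $k^s\ge3k$, no algorithm can improve this exponent by more than $O(s)$.
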